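# A sharp logarithmic bound on the number of nearly stationary iterates of line search interior point methods of Liu–Sun type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Liu and Sun for line search interior point methods uses no regularity assumption, but when the penalty parameter diverges it promises only one stationary limit point. We determine how rare the nearly stationary iterates can be. Suppose that the barrier parameter is fixed, the iterates are bounded, the Hessian approximations are bounded and uniformly positive definite, and the multiplier update has a minor safeguard. Then every neighborhood of the stationary set contains at least a constant times $\ln k$ of the first $k$ iterates, for large $k$. This order is optimal, and the safeguard is inactive in our examples. For both normal steps of Liu and Sun and any finite order of smoothness, all but $O(\ln k)$ of the first $k$ iterates can belong to a subsequence converging to a strictly feasible nonstationary point. For their own normal step, all but $O(\ln k)$ iterates can follow an arbitrarily prescribed sequence in a ball of infeasible nonstationary points. Neither phenomenon occurs for real analytic constraints.

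**Key words:** nonlinear programming, interior point methods, limit points, counterexamples

## 1. Introduction

Consider the problem of minimizing $f(x)$ subject to $c(x)\le 0$, where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$. For fixed $\mu>0$, its barrier problem is
$$\min\ F(x,y):=f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad c(x)+y=0. \tag{1.1}$$
We call $x$ *stationary* if one of the following holds:

(a) $(x,-c(x))$ is a KKT point of (1.1);

(b) $x$ is feasible and the active constraint gradients are linearly dependent (a Fritz-John point in the terminology of [10]);

(c) $x$ is infeasible and is a critical point of $\|c(x)_+\|^2$.

Wächter and Biegler [11] found that many line search interior point methods can converge to a point of none of these types; see also [4]. Byrd, Gilbert and Nocedal [3] avoid this by a trust region method. Liu and Sun [9, 10] relax the linearized constraints by a normal step and keep the line search. Later remedies include [6, 7].

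The main theorem of [10] has an asymmetry. If the penalty parameter is bounded, it concerns *all* limit points. Otherwise it concerns *one* of them, and it says nothing about how often that point is approached. We ask how far this second statement can be improved. Under the standing assumptions of [10], and for the version of the method stated in Section 2, the answer is as follows.

- The number of iterates near the stationary set grows at least logarithmically (Theorem 3.3).
- With the normal step of [9], any set of nonconsecutive indices of sufficiently large logarithmic size can be the set of nearly stationary iterations. Apart from their immediate successors, the other iterates can follow any prescribed sequence in a ball of infeasible nonstationary points (Theorem 4.3). In particular, the Wächter–Biegler failure can persist along a subsequence of density one.
- With either normal step, the logarithmic order is attained by a run whose other iterates converge to a strictly feasible nonstationary point (Theorem 5.1).
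- If $c$ is real analytic, a nonstationary limit point must be feasible and have an active constraint (Theorem 6.2).

The examples exist for all values of the algorithmic parameters and use identity Hessian approximations. They attain the logarithmic order in any finite smoothness class, and any larger order in $C^\infty$.

The closest positive result is in [3], where the gradient of the infeasibility measure tends to zero along the whole sequence. Theorem 4.3 shows that this fails for the normal step of [9]. The failures in [4, 8, 11] concern methods that lack the guarantee of [10]. Closest in spirit is Yuan's example [12] of an unconstrained trust region method with both stationary and nonstationary limit points. We are not aware of an earlier estimate of how often the methods considered here approach their stationary limit points.

Several tools are borrowed. The scaled merit function comes from [3, 10]. We prescribe a run first and interpolate the problem afterwards, as in [5]. The Łojasiewicz inequality is used to trap iterates in the manner of [1].

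Section 2 states the algorithm, and Section 3 proves the logarithmic guarantee. Sections 4 and 5 contain the examples. Section 6 treats analytic constraints.

## 2. The algorithm

Write $z=(x,y)$, $g=\nabla f(x)$, $A=\nabla c(x)$, $Y=\mathrm{diag}(y)$ and $r=c(x)+y$. The merit function is $\phi(z;\rho)=F(z)+\rho\|r\|$, where the norm is Euclidean. A direction $p=(d,u)$ leads to the trial points $z(\alpha)=(x+\alpha d,\,y+\alpha Yu)$.

We record the multipliers through $w_i=y_i\lambda_i/\mu$. With $e$ the vector of ones and $B$ the Hessian approximation, put
$$J=[A^\top\ \ Y],\qquad q=(g,-\mu e),\qquad H=\mathrm{diag}(B,\mu w_1,\dots,\mu w_m),$$
$$Q(p)=q^\top p+\tfrac12p^\top Hp,\qquad \Delta(p)=\|r\|-\|r+Jp\|.$$
The function $\Delta$ is concave and $\Delta(0)=0$. Iteration indices are dropped when no confusion arises.

The two normal steps $\hat p$ of [10, Section 5] are:

**(I)** the least-norm maximizer of $\Delta(p)$ subject to $\|p\|\le\eta$, following [3];

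**(II)** the minimizer of $\frac12p^\top Hp-\rho_k\Delta(p)$, following [9].

Both have the form $-M^{-1}J^\top(JM^{-1}J^\top+\tau I)^{-1}r$ with $M\in\{I,H\}$ and $\tau\ge0$, so they satisfy the range condition of [10].

**Algorithm 2.1**

*Step 1.* Fix $\eta>0$, $\xi,\delta\in(0,1)$, $\sigma_0\in(0,\frac12)$ and $0<\beta_1<1<\beta_2$. Choose $\rho_0>0$, $w^0\in[\beta_1,\beta_2]^m$ and $z^0$ with $y^0>0$, $r^0\ge0$.

*Step 2.* Compute $\hat p$ and solve
$$Hp+q+J^\top\omega=0,\qquad Jp=J\hat p. \tag{2.1}$$
Put $\Delta_k=\Delta(p)$ and $\Omega_i=y_i\omega_i/\mu=1-w_iu_i$.

*Step 3.* If $Q(p)\le\rho_k\Delta_k$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{2\rho_k,Q(p)/\Delta_k\}$ and call $k$ an *update*. Put $\pi_k=q^\top p-\rho_{k+1}\Delta_k$.

*Step 4.* Let $\hat\alpha$ be the largest number in $(0,1]$ with $1+\hat\alpha u_i\ge\xi$ for all $i$. Let $\alpha_k$ be the first $\alpha$ among $\hat\alpha,\delta\hat\alpha,\delta^2\hat\alpha,\dots$ such that
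$$\phi(z(\alpha);\rho_{k+1})\le\phi(z;\rho_{k+1})+\sigma_0\alpha\pi_k \tag{2.2}$$
and, for some $\gamma\in[0,1]$,
$$(1+\alpha u_i)\big((1-\gamma)w_i+\gamma\Omega_i\big)\in[\beta_1,\beta_2]\quad\text{for all } i. \tag{2.3}$$

*Step 5.* Set $x^{k+1}=x+\alpha_kd$ and apply the slack reset $y^{k+1}=\max\{y+\alpha_kYu,-c(x^{k+1})\}$. Set
$$w_i^{k+1}=(y_i^{k+1}/y_i)\big((1-\gamma)w_i+\gamma\Omega_i\big),$$
using the largest $\gamma\in[0,1]$ for which $w^{k+1}\in[\beta_1,\beta_2]^m$. If there is no such $\gamma$, take any $w^{k+1}$ in this box. Increase $k$ and return to Step 2.

The direction $p$ minimizes $Q$ subject to $Jp=J\hat p$. If $\Delta_k=0$, then $\hat p=0$ and $Q(p)\le0$, so Step 3 is well defined. It ensures $\pi_k\le-\frac12p^\top Hp$.

**Remark 1.** This is Algorithm 4.1 of [10] without a stopping test. The penalty formula is (2.14) of [10], with $\Delta_k$ as the predicted reduction. Two details need comment. We require (2.2) at the final steplength, as the proofs in [10] do. Also, when Step 5 finds no $\gamma$, the method of [10] shortens the step further, whereas we reset the multipliers. This is the safeguard mentioned in the abstract.

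In our examples, the first steplength satisfying (2.2) also satisfies (2.3), and $\gamma$ always exists. They are therefore runs of the method of [10] as well.

## 3. The number of nearly stationary iterates

We adopt the standing assumptions of [10].

**Assumption 3.1.** *The functions $f$ and $c$ are $C^2$, the sequence $\{x^k\}$ is bounded, and the eigenvalues of the symmetric matrices $B_k$ lie in a fixed compact subset of $(0,\infty)$.*

Throughout, $C$ denotes positive constants independent of $k$. The slack reset does not increase $\phi$, and it gives $r^k\ge0$. Boundedness of $\{x^k\}$ and the inequality $\phi(z^{k+1};\rho_{k+1})\le\phi(z^k;\rho_{k+1})$ imply that $\{y^k\}$ is bounded [10, Lemma 3.2].

After adding a constant to $f$, we may thus assume $F_k:=F(z^k)\ge0$. By (2.2), the numbers $\psi_k=\|r^k\|+F_k/\rho_k\ge0$ satisfy
$$\psi_k-\psi_{k+1}\ge F_k\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)+\frac{\sigma_0\alpha_k|\pi_k|}{\rho_{k+1}}. \tag{3.1}$$
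Let $\underline y_k=\min_iy_i^k$, $D(z)=\max_{\|p\|\le1}\Delta(p)$ and $D_k=D(z^k)$.

**Lemma 3.2.** *Under Assumption 3.1, the following hold for either normal step.*

*(i) $\|p\|\le C(1+\|\hat p\|)\le C\sqrt{\rho_k}$, and $u_i\ge-C(1+\rho_ky_i)$.*

*(ii) $\alpha_k\ge1/(C\rho_{k+1})$.*

*(iii) $\min\{\Delta_k,D_k\}\ge\|J^\top r\|^2/C$.*

*(iv) Let $J\tilde p=-r$. Then $\|\hat p\|\le C\|\tilde p\|$. At an update,*
$$\rho_{k+1}\max\{\Delta_k,D_k\}\le C,\qquad \rho_{k+1}\|r\|\le C\|\tilde p\|,\qquad \rho_{k+1}\underline y_k\le C.$$

*(v) Let $a>0$. If $\Delta_k\ge a$ and $\rho_k$ is large enough, depending on $a$, then $k$ is not an update and $\psi_k-\psi_{k+1}\ge\sigma_0a\alpha_k/2$.*

*Proof.* (i) The first inequality follows from $Q(p)\le Q(\hat p)$. For (I), $p$ is then bounded and the rest is immediate.

For (II), $H\hat p=-\rho_kJ^\top v$, where $v$ is a subgradient of the norm at $r+J\hat p$. The subgradient inequality gives
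$$\hat p^\top H\hat p\le\rho_k\Delta_k\le C\rho_k. \tag{3.2}$$
Also $|\hat u_i|\le C\rho_ky_i$. Since $\hat p$ is $H$-orthogonal to $\ker J$, the vector $p-\hat p$ minimizes $Q$ on $\ker J$ and is bounded. This proves the bound on $u_i$.

(ii) For $\alpha\le1$ with $\alpha\|p\|\le1-\xi$, Taylor's formula gives
$$\phi(z(\alpha);\rho_{k+1})\le\phi(z;\rho_{k+1})+\alpha\pi_k+C\rho_{k+1}\alpha^2\|p\|^2. \tag{3.3}$$
Moreover $|\pi_k|\ge\|p\|^2/C$. With $\gamma=\alpha$, the product in (2.3) equals
$$(1-\alpha)w_i+\alpha+O\big(\alpha^2(1+\|p\|^2)\big).$$
By (i), every $\alpha\le1/(C\rho_{k+1})$ is therefore at most $\hat\alpha$ and passes both tests.

(iii) For a small fixed $t>0$, the step $p'=-tJ^\top r$ has norm at most $\min\{1,\eta\}$ and satisfies $\Delta(p')\ge t\|J^\top r\|^2/C$. For (II), use also
$$\Delta_k\ge\Delta(p')-p'^\top Hp'/(2\rho_k), \tag{3.4}$$
which holds for every $p'$.

(iv) For both normal steps, $\Delta(p')\ge\Delta_k$ implies $\|\hat p\|\le C\|p'\|$. This gives the first claim. Shortening $p'$ and using concavity, we obtain
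$$\|\hat p\|/\Delta_k\le C\|p'\|/\Delta(p')\quad\text{whenever }\Delta(p')\ge\Delta_k>0. \tag{3.5}$$

At an update, $\hat p$ is bounded. For (II), this follows from (3.2) and $\rho_k\Delta_k<Q(\hat p)$. Hence
$$\rho_{k+1}\Delta_k\le2Q(p)\le C\|\hat p\|\le C.$$
If $D_k>\Delta_k$, apply (3.5) to the step defining $D_k$ to get $\rho_{k+1}D_k\le C$. Applying it to $\tilde p$ gives the second bound. The choice $\tilde p=(0,-Y^{-1}r)$ gives the third.

(v) Use (iv), (3.1) and $|\pi_k|\ge\rho_ka-C\sqrt{\rho_k}$. ∎

**Theorem 3.3.** *Consider a run of Algorithm 2.1, with either normal step, that satisfies Assumption 3.1. Let $V$ be an open set containing all stationary points, and let $N(k)=|\{j<k:x^j\in V\}|$. Then*
$$\liminf_{k\to\infty}\frac{N(k)}{\ln k}>0.$$
*If $\{\rho_k\}$ is bounded, only finitely many iterates lie outside $V$.*

*Proof.* The iterates with $x^k\notin V$ lie in a compact set $Z$ of pairs $(x,y)$ with $x\notin V$, $y\ge0$ and $r\ge0$. At a point of $Z$ with $r=0$, the matrix $J$ has full row rank, because (b) fails. At a point with $r\ne0$ we have $J^\top r\ne0$. Indeed, $Yr=0$ forces $r=c_+$, and $Ar=0$ would then give (c).

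By compactness and Lemma 3.2(iii), there is $a>0$ such that every $k$ with $x^k\notin V$ satisfies
$$JJ^\top\succeq aI\qquad\text{or}\qquad\Delta_k\ge a. \tag{3.6}$$
In the first case, $p$ and $\omega$ are bounded, by Lemma 3.2(i), (iv) and (2.1).

For these $k$, the norm $\|p\|$ is bounded away from zero. Otherwise $p\to0$ along a sequence of them. Then $\Delta_k\to0$, hence $J^\top r\to0$ and $r\to0$. The first case of (3.6) applies, and a limit of (2.1) is a point of type (a) outside $V$, which is impossible.

Now (3.1) and Lemma 3.2(ii) show that each such iteration lowers $\psi$ by at least $1/(C\rho_{k+1}^2)$. Consequently
$$k-N(k)\le C\rho_k^2. \tag{3.7}$$
This settles the case of bounded $\{\rho_k\}$.

Suppose $\rho_k\to\infty$, and put $m_k=\min\{\underline y_k,\xi/\rho_k\}$. We always have $m_{k+1}\ge m_k/C$, by $y^{k+1}\ge\xi y^k$ and Lemma 3.2(iv).

Let $k$ be large and $x^k\notin V$. By (3.6) and Lemma 3.2(iv), $k$ is not an update. If $y_i>1/\rho_k$, then $y_i^{k+1}\ge m_k$. If $y_i\le1/\rho_k$, there are two possibilities:

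- In the first case of (3.6), $w_iu_i=1-y_i\omega_i/\mu>0$, so $y_i$ increases.
- In the second case, $u_i\ge-C$, so $y_i^{k+1}\ge y_i\exp(-C\alpha_k)$. These $\alpha_k$ are summable by Lemma 3.2(v).

Thus all iterations outside $V$ together reduce $m_k$ by at most a constant factor. It follows that $\rho_k\le\xi/m_k\le C^{N(k)+1}$. Substitution in (3.7) completes the proof. ∎

**Remark 2.** With (I), every infeasible limit point is stationary, as in [3]. To see this, let $\rho_k\to\infty$. Since $p$ is bounded, (3.3) gives $\alpha_k\ge1/C$ for large $k$ with $\Delta_k\ge a$. Lemma 3.2(v) then yields $\Delta_k\to0$, so $J^\top r\to0$. The next section shows that (II) behaves differently.

## 4. Prescribed runs among infeasible nonstationary points

Both examples use the following two lemmas.

**Lemma 4.1.** *Let the balls with centers $x^k$ and radii $b_k\le1$ be disjoint, and suppose $(|a_k|+\|v_k\|)b_k^{-\ell}\to0$. Then there is a $C^\ell$ function $h$ with $h(x^k)=a_k$ and $\nabla h(x^k)=v_k$. It vanishes with its gradient outside the balls, and $|h|\le\sup_k(|a_k|+\|v_k\|)$. If the hypothesis holds for every $\ell$, then $h\in C^\infty$.*

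*Proof.* Let $\varpi$ be a smooth function with values in $[0,1]$, supported in the open unit ball and equal to $1$ near $0$. Put
$$h(x)=\sum_k\varpi\big((x-x^k)/b_k\big)\big(a_k+v_k^\top(x-x^k)\big).$$
The terms have disjoint supports and their $C^\ell$ norms tend to zero. Hence the series converges in $C^\ell$. ∎

**Lemma 4.2.** *Let $m=2$ and $B=I$. Suppose that constraint $i$ has gradient $y_iK$, and that the other constraint has zero gradient and zero residual. Put $R=\rho_ky_i/\mu$, $S=\mu\|K\|^2+1/w_i$, and*
$$T=\eta\sqrt{\|K\|^2+1}\ \text{ for (I)},\qquad T=RS\ \text{ for (II)}.$$
*If $y_iT<r_i$, then $\Delta_k=y_iT$, the other component of $u$ is zero, and*
$$\Omega_i=\frac{T+1/w_i-K^\top g}{S},\qquad d=-g-\mu\Omega_iK,\qquad u_i=\frac{1-\Omega_i}{w_i}. \tag{4.1}$$
*If also $K=-g/\mu$ and $R\le\frac12$, then with $\kappa=T/S$,*
$$d=\kappa g,\qquad u_i=-\kappa/w_i,\qquad \rho_{k+1}y_i/\mu=1+\kappa/2. \tag{4.2}$$

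*Proof.* In the variables $(d,u_i)$, the normal step is $-\eta(K,1)/\|(K,1)\|$ for (I) and $-R(\mu K,1/w_i)$ for (II). Hence $K^\top d+u_i=-T$, and (2.1) gives (4.1).

For $K=-g/\mu$ we get $\Omega_i=1+\kappa$ and $Q(p)=\mu S(\kappa+\kappa^2/2)$. Therefore $Q(p)/\Delta_k=(\mu/y_i)(1+\kappa/2)>2\rho_k$. ∎

Fix $u_*\in(0,\frac14)$ so small that $2u_*\le1-\xi$ and that $(1+u)(1-wu)$ stays in a compact subset of $(\beta_1,\beta_2)$ for $|u|\le2u_*$ and $w\in[\beta_1,\beta_2]$. A direction with $\|u\|_\infty\le2u_*$ then has $\hat\alpha=1$ and passes (2.3) with $\alpha=\gamma=1$.

**Theorem 4.3.** *Fix $\mu$ and the parameters of Algorithm 2.1, and use normal step (II) with $B_k=I$. For each integer $\ell\ge2$ there is a constant $C_\ell$ with the following property.*

*Let $\{a^k\}$ be any sequence in the unit ball of $\Re^n$, $n\ge1$. Let $\mathcal K$ be any set of positive integers, no two consecutive, such that $\nu(k):=|\mathcal K\cap[0,k)|\ge C_\ell\ln k$ for large $k$. Then there are a $C^\ell$ problem with $n+2$ variables and two constraints, and starting data, such that:*

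*(i) $f$ is coercive, strictly feasible points exist, and the active gradients are independent at every feasible point;*

*(ii) Assumption 3.1 holds, and $x^k-(a^k,0,0)\to0$ as $k\to\infty$ outside $\mathcal K\cup(\mathcal K+1)$;*

*(iii) every limit point of $\{x^k\}_{k\notin\mathcal K}$ is infeasible and nonstationary.*

*If $\nu(k)/\ln k\to\infty$, the problem can be taken $C^\infty$.*

*Proof.* Write $x=(s,\zeta,t)\in\Re^n\times\Re\times\Re$ and $\bar s=(2,0,\dots,0)$. We use $f=Gs_1$ with $G$ large, and perturb the constraints
$$1+t\|s-\bar s\|^2\le0,\qquad -t^2\le0. \tag{4.3}$$
We first prescribe constraint values and gradients along the run. No trial point will be rejected, so these data determine the run.

Put $R_*=\beta_1u_*$, $\vartheta=1-R_*/(2\beta_2)\ge\xi$ and $C_\ell=8(\ell+1)/\ln(1/\vartheta)$. For a small $\varepsilon>0$, chosen after $G$, let
$$\varepsilon_k=\varepsilon\vartheta^{\nu(k)/4},\qquad \varepsilon_{-1}=\varepsilon,\qquad \tau_k=2\sum_{j\ge k}\varepsilon_j=O\big(\varepsilon(k+1)^{-2\ell-1}\big).$$
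Start from $s^0=a^0$, $\zeta^0=1$, $y^0=(\varepsilon^4,\varepsilon^2)$, $w^0=e$ and $\rho_0=\mu\varepsilon^{-4}$. Prescribe
$$c_1(x^k)=1+\tau_k-y_1^k,\qquad c_2(x^k)=-\varepsilon_{k-1}^2.$$

With $R=\rho_ky_1^k/\mu$, we maintain
$$r^k=(1+\tau_k,0),\quad y_2^k=\varepsilon_{k-1}^2,\quad y_1^k\le2\varepsilon_k^4,\quad R_*/2\le R\le4. \tag{4.4}$$
In particular, $\rho_k\ge\varepsilon_k^{-4}/C$. We also keep $w_1$ in a fixed compact subset of $(\beta_1,\beta_2)$. Finally, $s^k=\bar s$ for $k\in\mathcal K$, while $\chi:=\|s^k-\bar s\|^2\in[1/C,C]$ for $k\notin\mathcal K$. Constants do not depend on $\varepsilon$.

*Iterations $k\in\mathcal K$.* Prescribe $\nabla c_1=y_1K$ and $\nabla c_2=0$, and apply Lemma 4.2.

If $R\le R_*$, take $K=-g/\mu$. By (4.2), $d=Rg$ and $u_1=-R/w_1\in[-u_*,-R_*/(2\beta_2)]$. After a unit step, the new value of $R$ lies in $[\frac12,2]$.

If $R>R_*$, take $K=(R/w_1-u_*)g/G^2$. As $G\to\infty$, (4.1) gives
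$$u_1=-u_*+O(G^{-2}),\qquad d=-g+O(G^{-1}),\qquad Q(p)=-G^2/2+O(1).$$
Fix $G$ so that $u_1\in[-2u_*,-u_*/2]$, $\|d\|\ge G/2$ and $Q(p)<0$. Then $k$ is not an update.

In both cases $\alpha=\gamma=1$ passes (2.3), and $y_1$ is multiplied by a number in $[\frac12,\vartheta]$. The slack $y_2$ is unchanged, which agrees with (4.4) because $k-1\notin\mathcal K$. Within $x$, only $s$ moves, by a distance in $[1/C,C]$.

*Iterations $k\notin\mathcal K$.* We steer to $\zeta^{k+1}=1/(k+2)$, with $s^{k+1}=\bar s$ if $k+1\in\mathcal K$ and $s^{k+1}=a^{k+1}$ otherwise. Put
$$U=1/\varepsilon_k,\qquad u_2=-U,\qquad \Omega_2=1+w_2U,\qquad \alpha=(1-\xi)/U.$$
Let $(d_s,d_\zeta)$ be the required displacement divided by $\alpha$. Prescribe $\nabla c_1=(0,0,\chi)$. For $\omega_1\in[0,\mu/y_1]$ define
$$u_1=(1-y_1\omega_1/\mu)/w_1\in[0,1/\beta_1],\qquad d_t=-(r_1+y_1u_1)/\chi,$$
and consider the equation
$$\|d\|^2+g^\top d+\mu\Omega_2U=\omega_1(r_1+y_1u_1).$$
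Its left side lies in $(0,CU^2]$. Its right side runs from $0$ to at least $\mu U^4/2$. Hence it has a root $\omega_1\le CU^2$. Prescribe
$$\nabla c_2=y_2K,\qquad K=-\frac{d+g+\omega_1\nabla c_1}{\mu\Omega_2}=O(U).$$
Then $K^\top d=U$. Thus $Jp=-r$, and the first equation of (2.1) holds with $\omega_2=\mu\Omega_2/y_2$.

We must also check that $J\hat p=-r$. Let $\tilde p$ be the solution of $J\tilde p=-r$ of least $H$-norm, with $H\tilde p=-J^\top\tilde\omega$. Since $\|\tilde p\|\le CU$, the $u_2$-row gives $y_2|\tilde\omega_2|\le CU$. The $t$-row then gives $|\tilde\omega_1|\le CU^2$. Therefore $\|\tilde\omega\|\le CU^3\le\rho_k$, so $\tilde p$ satisfies the optimality condition of (II).

Hence $p$ is the direction of the algorithm, and $\hat\alpha=\alpha$. There is no update, because $Q(p)\le CU^2$ and $\Delta_k\ge1$.

The reset gives $y_2^{k+1}=\varepsilon_k^2\in[\xi y_2,y_2]$. Both in (2.3) and in Step 5, the second product increases with $\gamma$ and equals $\beta_2$ at some $\gamma\in[0,C\varepsilon_k]$. For such $\gamma$, the first product is $w_1+O(\varepsilon_k)$. Both tests are therefore passed.

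These iterations together change $w_1$ by $O(\tau_0)$ and increase $y_1$ by a factor $\exp(O(\tau_0))\le2$. For small $\varepsilon$, all the invariants are preserved.

*Test (2.2).* In every iteration, the change of $F$ and the number $\alpha q^\top p$ are $O(1)$, and $\sigma_0\alpha\Delta_k\le\varepsilon_k$. The residual at the trial point has norm at most $\|r^k\|-2\varepsilon_k+\varepsilon_k^2$. Since $\rho_{k+1}\varepsilon_k\ge\varepsilon^{-3}/C$, the test holds.

*Interpolation.* The recursion does not depend on the value of $t$, and $|t^{k+1}-t^k|\le C\varepsilon_k$. Choose $t^0$ so that $t^k\to0$. Then $t^k=O(\tau_k)$, and the prescribed values and gradients differ from those of (4.3) by $O(\tau_k)$.

Two iterates share their $\zeta$-coordinate only for the pairs $k,k+1$ with $k\in\mathcal K$, and these are at least $1/C$ apart. So the balls of radii $b(k+1)^{-2}$ about the $x^k$ are disjoint for a small fixed $b$. Lemma 4.1 supplies $C^\ell$ perturbations. They are $C^\infty$ if $\nu(k)/\ln k\to\infty$.

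For small $b$ and $\varepsilon$ we have $c_1>0$ on the balls. Thus the feasible set is that of (4.3). It contains strictly feasible points, and on it $c_2<0$ and $\partial c_1/\partial t>0$. Changing $f$ outside a ball containing the run makes it coercive. This proves (i) and (ii).

At a limit point of $\{x^k\}_{k\notin\mathcal K}$, we have $c=(1,0)$ and $\partial c_1/\partial t\ge1/C$. This proves (iii). ∎

Take $a^k=0$ and choose $\mathcal K$ with $\nu(k)=O(\ln k)$. Apart from $O(\ln k)$ of its first $k$ terms, the run then converges to a single infeasible nonstationary point.

## 5. A run concentrated at a strictly feasible point

Remark 2 excludes the preceding example for normal step (I). The logarithmic order is nevertheless attained for both steps.

**Theorem 5.1.** *Fix $\mu$, the parameters of Algorithm 2.1, either normal step, and an integer $\ell\ge2$. Let $B_k=I$. There are a problem in three variables, with a convex quadratic objective and two $C^\ell$ constraints, a run satisfying Assumption 3.1, and an index set $\mathcal E$, such that:*

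*(i) $|\mathcal E\cap[0,k)|=O(\ln k)$;*

*(ii) $x^k\to\bar x$ as $k\to\infty$ outside $\mathcal E$, where $c(\bar x)<0$, $\nabla c(\bar x)=0$ and $\nabla f(\bar x)\ne0$.*

*For any nondecreasing unbounded function $\Gamma$, the constraints can be taken $C^\infty$ if (i) is replaced by $|\mathcal E\cap[0,k)|=O(\Gamma(k)\ln k)$.*

The run consists of cycles. In each one, it lingers near $\bar x$ for a number of iterations equal to a small power of $\rho$. It then makes an excursion of $O(\ln\rho)$ iterations, during which $\rho$ is roughly squared.

*Proof.* Write $x=(s,t,\zeta)$ and $f=\frac G2(s^2+2t^2)$, with $G$ large. Until $G$ is fixed, constants are independent of it.

At every iterate we prescribe $\nabla c_1=0$, $\nabla c_2=y_2K$ and a residual $r$, which determines $c=r-y$. We will have $y_1\in[1,2]$, with $\rho_0$ large and $\sum_k\|r^k\|$ small. Since $|u_1|\le\|r\|$ in all steps below,
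$$|w_1^{k+1}-1|\le|w_1^k-1|+C\|r^k\|$$
for any $\alpha,\gamma\in[0,1]$. Starting from $w_1^0=1$, the first constraint thus never restricts $\hat\alpha$, (2.3) or $\gamma$.

*Four kinds of steps.* Suppose first that $r=(r_1,0)$. Both normal steps then have $\hat u_1=-r_1/y_1$ as their only nonzero component. Hence $\Delta_k=r_1$ and $Q(p)\le Cr_1$, so there is no update. The pair $(d,u_2)$ is determined by
$$d+g+\mu(1-w_2u_2)K=0,\qquad K^\top d+u_2=0.$$
Any pair with $w_2u_2\ne1$ and
$$\|d\|^2+g^\top d=\mu u_2(1-w_2u_2) \tag{5.1}$$
is therefore produced by $K=-(d+g)/(\mu(1-w_2u_2))$.

In the first two kinds of steps, $v$ is a desired displacement with $\|v\|\le C$ and $-g^\top v\ge G$.

- A *down step* has $u_2=-U$ and $d=Uv/(1-\xi)$. Equation (5.1) gives
$$U=\frac{-g^\top v/(1-\xi)-\mu}{\|v\|^2/(1-\xi)^2+\mu w_2}\ge G/C.$$
With $\alpha=\hat\alpha=(1-\xi)/U$, it moves $x$ by $v$ and multiplies $y_2$ by $\xi$. Since $\xi\Omega_2>\beta_2$, it passes (2.3) and ends with $w_2=\beta_2$.

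- An *up step* has $d=v$ and $\alpha=1$, and $u_2\ge\sqrt G/C$ is the positive root of (5.1). Since $\Omega_2\le-1$, it passes (2.3) and ends with $w_2=\beta_1$, even if the reset raises $y_2$ further.

- A *gradient step* has $K=0$, $d=-g$ and $u_2=0$. It passes (2.3) for every $\alpha\le1$ and ends with $w_2=1$.

- A *penalty step* has instead $r=(0,r_2)$ and $K=-g/\mu$. It is used when $R:=\rho y_2/\mu\in(\xi/G,1/G]$ and $\|g\|\in[G,\sqrt5G]$. By (4.2), $d=\kappa g$ with $\kappa G\in[1/C,C]$. For large $G$ it passes (2.3) with $\alpha=\gamma=1$ and ends with $R\in[\frac12,2]$.

*The sites.* In the $(s,t)$-plane let
$$a_i=\Big((-1)^i,\frac1{i+1}\Big)\ (i\ge0),\qquad a_i'=\Big((-1)^i,-\frac1i\Big)\ (i\ge1),\qquad a_0'=\Big(\frac{-1}{G-1},\frac{-1}{2G-1}\Big).$$
A full gradient step takes $a_0'$ to $a_0$. The displacements $a_i\to a_{i+1}$ and $a_i'\to a_{i-1}'$ satisfy $\|v\|\le C$ and $-g^\top v\ge G$. So do the other displacements of up and down steps below.

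Let $u^{(i)}$ be the value of $u_2$ in the up step $a_i'\to a_{i-1}'$ with $w_2=\beta_1$. Put $\theta_0=1$ and $\theta_i=\theta_{i-1}/(1+u^{(i)})$.

*The cycles.* Cycle $j\ge1$ lies in the plane $\zeta=1/j$. Let $P_j$ be its initial penalty parameter, and put
$$L_j=\ln P_j,\qquad N_j=\lceil P_j^{1/(10\ell_j)}\rceil.$$
Here $\ell_j=\ell$ in the $C^\ell$ case. In the $C^\infty$ case $\ell_j=\Gamma(j)$, and we may assume $2\le\Gamma(j)\le j+1$.

The cycle starts at a site $a_i'$ with $y_2=\theta_i$, $w_2=\beta_1$ and $r=(P_j^{-1/2},0)$. The index $i$ is the largest one of a prescribed parity with $\theta_i\ge P_j^{-3/4}$; for $j=1$ either parity will do. The cycle has four phases.

1. Take up steps through $a_{i-1}',\dots,a_0'$, arriving with $y_2=1$.
2. Take $N_j$ gradient steps whose steplength is the largest power of $\delta$ not exceeding $N_j^{-2}$. Then take one full gradient step. Its endpoint, the *landing point*, is close to $a_0$.
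3. Take down steps to $a_1,a_2,\dots$. Whenever $R\le1/G$ at $a_i$, insert a penalty step before the down step to $a_{i+1}$. Stop at the first site $a_i$ reached with $\rho\ge P_j^2$, and put $P_{j+1}=\rho$.
4. Take an up step to the starting site of cycle $j+1$, whose parity is chosen opposite to that of $i$.

We prescribe $\|r^{k+1}\|=(1-1/G)\|r^k\|$ after a penalty step, and $\|r^{k+1}\|=(1-\alpha_k/2)\|r^k\|$ after the other steps of phases 1–3. The residual is placed in the second component where a penalty step starts, and in the first component elsewhere.

In phase 3 we have $R\ge\xi/G$ and $y_2\le\xi^i$ at $a_i$. An update multiplies $\rho$ by at most $2G/\xi$. If $P_1$ is large in terms of $G$, this phase therefore has at most $6L_j/\ln(1/\xi)$ steps. Each multiplies $\|r\|$ by at least $1-C/G$.

Phase 1 has at most $L_j/\ln(\sqrt G/C)$ steps, each halving $\|r\|$. Phase 2 divides $\|r\|$ by at most $4$. We can thus fix $G$ so large that, for all large $P_1$,
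$$P_j^{-3/4}\le\|r^k\|\le P_j^{-1/2}\quad\text{throughout cycle } j. \tag{5.2}$$

From now on, constants may depend on $G$ but not on $P_1$ or $j$. All directions and all vectors $K$ are bounded, and $P_j^2\le P_{j+1}\le CP_j^2$. The sum
$$\sum_k\|r^k\|\le\sum_j(N_j+CL_j)P_j^{-1/2}$$
is as small as required. At a penalty step $y_2\le C/P_j$, so (5.2) gives the hypothesis $y_2T<r_2$ of Lemma 4.2.

In phase 4, the second trial slack is $O(1/P_{j+1})$. The reset raises it to the required value, which is of order $P_{j+1}^{-3/4}$. The trial residual has norm at most $2P_{j+1}^{-1/2}\le\|r^k\|/2$. In all other steps the reset changes nothing.

The recursion for $x,y_2,w_2,\rho$ and $r$ does not involve $y_1$. We may therefore choose $y_1^0$ so that
$$y_1^k=1+\sum_{l\ge k}\alpha_lr_1^l\in[1,1+2\|r^k\|].$$

*Acceptance of the chosen steps.* Except in penalty steps, the left side of (2.2) minus its right side is at most
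$$\alpha\big(C-(\tfrac12-\sigma_0)\rho_k\|r^k\|\big).$$
In a penalty step it is at most $C-\rho_{k+1}\|r^k\|/G$. Both are negative, since $\rho_k\|r^k\|\ge P_j^{1/4}$.

*The trial points to be rejected.* These occur only in the $N_j$ short gradient steps. Let $a$ be $G$ times their steplength. The iterates of this phase are
$$(s_i,t_i)=\big((1-a)^is_0,(1-2a)^it_0\big),\qquad 0\le i\le N_j,\qquad (s_0,t_0)=a_0'.$$
They lie within $O(1/N_j)$ of $a_0'$, and the landing point lies within $O(1/N_j)$ of $a_0$. The points to be rejected have the form
$$\big((1-\tilde a)s_i,(1-2\tilde a)t_i\big),\qquad i<N_j,\quad a/\delta\le\tilde a\le G.$$
We claim that each is at least $N_j^{-4}/C$ away from every iterate of the cycle.

Its $s$-coordinate differs from $s_0,\dots,s_{i+1}$ by at least $a/C$. For the later short steps, use the affine function $1-2s/s_i+t/t_i$. It vanishes at the trial point, and its value at $(s_{i+l},t_{i+l})$ is
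$$1-2(1-a)^l+(1-2a)^l.$$
This is nondecreasing in $l$ and equals $2a^2$ for $l=2$.

All remaining iterates have $|s|\ge1-O(1/N_j)$. Trial points with steplength at most $\delta$ have $|s|\le\delta$, provided $G\ge1+1/\delta$. Those with steplength $1$ are $((1-a)^i,(1-2a)^i)$ with $i<N_j$. They are at least $a/C$ from the landing point and $1/C$ from all other iterates. This proves the claim.

The endpoint of a penalty step from $a_i$ satisfies $|s|\ge1+1/C$ and $t/(2|s|-1)=1/(i+1)$. Hence the iterates of cycle $j$ are mutually at least $\min\{a,L_j^{-2}\}/C$ apart. Put $b_j=N_j^{-4}L_j^{-2}/C$. The balls of radius $b_j$ about the iterates of cycle $j$, taken over all $j$, are disjoint and contain no point to be rejected.

*The first constraint.* By Lemma 4.1 in one variable, there is a smooth $h_0$ with $h_0(1/j)=3P_j^{-1/2}$ and $h_0'(1/j)=0$. Start with $-1+h_0(\zeta)$, and correct its values at the iterates using the radii $b_j$. The corrections are $O(P_j^{-1/2})$. We have $P_j^{-1/2}b_j^{-\ell}\to0$, and this holds for every $\ell$ when $\ell_j\to\infty$. Lemma 4.1 therefore gives $c_1$ with the required smoothness.

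At a point to be rejected, $c_1=-1+3P_j^{-1/2}$ and the first trial slack is at least $1-P_j^{-1/2}$. The residual is thus at least $2P_j^{-1/2}$. Since $F$ falls by at most $C$, the merit function increases by at least $\sqrt{P_j}-C$. So (2.2) fails, whatever the value of $c_2$.

*The second constraint.* Take a smooth function of $s$ equal to $-1$ for $|s|\le\frac14$ and to $0$ for $|s|\ge\frac12$. Apply Lemma 4.1 in the plane, with radii $(i+1)^{-2}/C$, to give it the following data:

- value $-\theta_i$ and gradient $\theta_iK$ at $a_i'$, $i\ge1$, where $K$ belongs to the up step;
- value $-\xi^i$ and gradient $\xi^iK$ at $a_i$, where $K$ belongs to the down step, with $w_2=1$ for $i=0$ and $w_2=\beta_2$ otherwise.

These data decay geometrically, so the resulting function $\bar c(s,t)$ is $C^\infty$. It has the prescribed value and gradient at all iterates except for two groups.

At the landing point the discrepancy is $O(1/N_j)$, because $K$ depends smoothly on the starting point of a down step. Correct it in a ball of radius $j^{-2}/C$, which contains no other iterate. Since $L_j\ge2^{j-1}L_1$, the numbers $N_j$ grow faster than every power of $j$, and this correction is $C^\infty$.

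From the first penalty step of cycle $j$ to the end of that cycle, the prescribed data are $O(P_j^{-1/2})$. The data of $\bar c$ are $O(1/P_j)$ at the sites concerned and zero at the endpoints of penalty steps. Correct these discrepancies using the radii $b_j$. This defines $c_2$, and the prescribed sequence is a run of the algorithm.

*Counting.* Let $\mathcal E$ contain all indices except those of the short gradient steps. The remaining iterates converge to $\bar x=(a_0',0)$. By continuity, $c(\bar x)=(-1,-1)$ and $\nabla c(\bar x)=0$, while $\nabla f(\bar x)\ne0$.

If $k$ belongs to cycle $j\ge2$, then
$$|\mathcal E\cap[0,k)|\le C\sum_{i\le j}L_i\le CL_j,\qquad \ln k\ge\ln N_{j-1}\ge\frac{L_j}{C\ell_{j-1}}.$$
These inequalities give both bounds on $\mathcal E$. ∎

To compare with Theorem 3.3, let $V$ be the complement of a small closed ball about $\bar x$. It contains all stationary points, and $N(k)=O(\ln k)$ for the $C^\ell$ example.

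**Remark 3.** Both constructions start with a large $\rho_0$, but any value can be arranged. Multiplying $c$ and $y$ by a positive constant and dividing $\rho$ by it leaves $\{x^k\}$ unchanged.

## 6. Real analytic constraints

We now show that neither phenomenon is possible for analytic $c$. We use two facts from subanalytic geometry; see [2] and its references.

- *Curve selection.* If $z^*$ is in the closure of a subanalytic set $\mathcal S$, there is an analytic curve with $z(0)=z^*$ and $z(t)\in\mathcal S$ for small $t>0$.
- *The Łojasiewicz inequality.* If $h$ is $C^1$ and subanalytic and $\nabla h(x^*)=0$, then $|h(x)-h(x^*)|^\theta\le C\|\nabla h(x)\|$ near $x^*$, for some $\theta\in(\frac12,1)$.

**Lemma 6.1.** *Let $c$ be real analytic, and let $Z$ be a compact box in $\{y\ge0\}$. Then $D(z)\ge\|r\|/(3\sqrt m)$ for all $z\in Z$ with $\|r\|$ sufficiently small.*

*Proof.* The set where the inequality fails is subanalytic. If the lemma were false, it would contain an analytic curve $z(t)$, $t>0$, with $r(t)=t^av+O(t^{a+1})$, where $a\ge1$ and $v\ne0$.

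Put $d=-tx'(t)/a$. If the order of $y_i(t)$ at zero is at most $a$, put $u_i=-ty_i'(t)/(ay_i(t))$. Otherwise put $u_i=0$. Then
$$\|p\|\le\sqrt m+o(1),\qquad Jp=-tr'(t)/a+o(t^a)=-r(t)+o(t^a).$$
By concavity of $\Delta$, we get $D(z(t))\ge(1-o(1))\|r(t)\|/(2\sqrt m)$. This is a contradiction. ∎

**Theorem 6.2.** *Let $c$ be real analytic. Consider a run of Algorithm 2.1, with either normal step, that satisfies Assumption 3.1. Then every limit point $\bar x$ with $\max_ic_i(\bar x)\ne0$ is stationary.*

*Proof.* By Theorem 3.3 we may assume $\rho_k\to\infty$. Let $\psi_\infty=\lim\psi_k$. By (3.1), the numbers $F_k/\rho_k$ are summable over the updates. Hence $\|r^k\|\to\psi_\infty$ along the updates.

Put $\Phi_k=\rho_k(\psi_k-\psi_\infty)$. From (2.2),
$$\Phi_{k+1}\le\Phi_k+(\rho_{k+1}-\rho_k)(\|r^k\|-\psi_\infty). \tag{6.1}$$

*Case (i): $\psi_\infty>0$.* The direction $d=0$, $u_i=-\min\{1,r_i/y_i\}$ has $r+Jp=c_+$. Thus $\|r\|-\|c_+\|\le\sqrt mD_k$. Since $r\ge c_+\ge0$, we also have $\|r-c_+\|^2\le CD_k$. Lemma 3.2(iii) now gives $\|Ac_+\|\le C\sqrt{D_k}$.

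At updates, $D_k\le C/\rho_{k+1}$. The limit points of these iterates are therefore critical points of $\|c_+\|^2$ with value $\psi_\infty^2$. Cover them by finitely many neighborhoods on which the Łojasiewicz inequality holds. For some $a\in(\frac12,1)$, we obtain
$$\big|\|r^k\|-\psi_\infty\big|\le C\rho_{k+1}^{-a}\quad\text{at updates}.$$
Every update at least doubles $\rho$. Summing (6.1) thus gives $\psi_k-\psi_\infty\le C\rho_k^{-a}$.

Suppose a limit point $\bar z$ has $J^\top r\ne0$. By Lemma 3.2(iii), part (v) of that lemma applies to all late iterates within some distance $2b$ of $\bar z$. Start from a late iterate $z^k$ within distance $b$. The run must leave the larger ball, because there are infinitely many updates. Until it does, $\rho$ is constant.

Since $y^l\ge-c(x^l)$, the reset formula gives $\|z^{l+1}-z^l\|\le C\alpha_l\|p^l\|$. Summing up to the exit,
$$b\le C\sqrt{\rho_k}\sum_l\alpha_l\le C\sqrt{\rho_k}\,(\psi_k-\psi_\infty)\le C\rho_k^{1/2-a}.$$
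This is impossible for large $k$.

Hence $J^\top r=0$ at every limit point, and the infeasible ones are stationary. A strictly feasible limit point would have $r=0$ and $y>0$, which would force $\psi_\infty=0$.

*Case (ii): $\psi_\infty=0$.* All limit points are feasible. By Lemmas 6.1 and 3.2(iv), $\rho_{k+1}\|r^k\|\le C$ at updates. Thus (6.1) gives
$$E_k:=\rho_k\|r^k\|\le C\ln\rho_k\quad\text{for large }k.$$

Suppose there is a strictly feasible limit point. Then $F_{k_0}\le C$ for arbitrarily large $k_0$. Put $\rho=\rho_{k_0}$. For a constant $M$ chosen below, define the concave function
$$h(E)=E\ \ (E\le M),\qquad h(E)=M+M\ln(E/M)\ \ (E>M).$$
We show by induction that, if $k_0$ is large, $\rho_k=\rho$ and $F_k+h(E_k)$ is nonincreasing for $k\ge k_0$.

The induction hypothesis gives $F_k\le C+h(C\ln\rho)$. As $y^k$ is bounded above, it follows that $\underline y_k\ge\rho^{-1/4}$. By Lemma 3.2(iv), $k$ is not an update.

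The step $(0,-Y^{-1}r)$ has norm at most $\rho^{1/4}\|r\|=o(1)$. Hence $p$ is bounded and $\Delta_k\ge\|r\|/2$, where (3.4) is used for (II). There is thus a constant $C_2$, independent of $M$, such that
$$F_{k+1}-F_k\le C_2\alpha_k,\qquad \pi_k\le C_2-E_k/2.$$
Take $M=4C_2/\sigma_0$. With $h'=h'(E_k)$, concavity and (2.2) give
$$F_{k+1}+h(E_{k+1})-F_k-h(E_k)\le(1-h')C_2\alpha_k+h'\sigma_0\alpha_k\pi_k.$$
If $E_k\le M$, the right side equals $\sigma_0\alpha_k\pi_k\le0$. Otherwise $h'=M/E_k$ and $\pi_k\le-E_k/4$, so it is again nonpositive. The induction is complete, and it contradicts $\rho_k\to\infty$. ∎

In summary, for Algorithm 2.1 under Assumption 3.1, the existence of one stationary limit point can be strengthened to logarithmically many nearly stationary iterates, and no larger order is guaranteed. The iterate returned when an iteration limit is reached can therefore be far from stationary for a set of iteration limits of density one. Our examples use particular starting data, and we do not claim that they persist under perturbation. For analytic constraints, we leave open whether a nonstationary limit point can occur with $\max_ic_i=0$.
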